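\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\LARGE\bf Convergence of the Value Function with Unknown H\"older Dynamics: a Sharp Logarithmic Rate for Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pesare, Palladino and Falcone proved that the value function of a control problem averaged over a distribution $\pi$ of dynamics converges to the true value function as $\pi$ concentrates on a Lipschitz dynamics $f$. We treat dynamics that are only $\alpha$-H\"older in a group of variables, so that trajectories need not be unique. We assume that the control acts invertibly on the $d$-th derivative of these variables, a mixed H\"older--Lipschitz bound, Lipschitz costs, and calmness with respect to the control bound, if there is one. For $1-1/(2d)<\alpha<1$ the error is at most of order $|\log W_1(\pi,\delta_f)|^{-d\alpha/(1-\alpha)}$, and this rate is sharp. Examples show that convergence can fail without actuation, for a limit distribution with two atoms, and, when $d=1$ and the dimension is large enough, for every $\alpha<1/2$.
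\end{abstract}

\section{Introduction}

Many model-based Reinforcement Learning algorithms describe an unknown system by a probability distribution $\pi$ on a set of dynamics, and plan by minimizing the cost averaged over $\pi$ \cite{PILCO,PETS,MP}. This is justified if the resulting value function $V_\pi$ approaches the value function $V$ of the true dynamics $f$ as the model improves.

Pesare, Palladino and Falcone \cite{PPF} proved that
\begin{equation}\label{old}
\norm{V_\pi-V_{\pi^\infty}}_\infty\le C\,W_1(\pi,\pi^\infty)
\end{equation}
when the costs and the dynamics in the support of $\pi^\infty$ are Lipschitz in the state. The choice $\pi^\infty=\delta_f$ gives $V_\pi\to V$. The linear quadratic case is treated in \cite{LQR}. Later work on control-affine ensembles gives $\Gamma$-convergence \cite{Sca}, Monte Carlo rates for empirical measures \cite{MM}, and central limit theorems \cite{AMS}. In all these papers the dynamics is at least locally Lipschitz in the state, and Gronwall's Lemma shows that the cost of \emph{each} control is stable. For H\"older dynamics, such as power laws or samples of rough Gaussian processes, trajectories may branch and the cost of a fixed control may be discontinuous in the model.

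Our objective is to show that the value function remains stable in such cases, and to find the exact rate. Informally: \emph{if $f$ is $\alpha$-H\"older in variables whose $d$-th derivative is actuated, and $1-1/(2d)<\alpha<1$, then the worst-case error $V_\pi-V$ has order $|\log W_1(\pi,\delta_f)|^{-d\alpha/(1-\alpha)}$.} The precise statement, Theorem~\ref{main}, also requires a bound on mixed differences of $f$, Lipschitz costs and a calmness condition. It applies to first order systems for $\alpha>1/2$, and to mechanical systems with forces that are $\alpha$-H\"older in the position for $\alpha>3/4$. Unlike \eqref{old}, it needs actuation and a Dirac limit; we prove that neither restriction can simply be dropped. We know of no earlier rate for $V_\pi-V$ when the true trajectories are not unique.

The proof adds a small oscillation, with infinitely many scales, to a nearly optimal trajectory. At a cost of order $\tau^{d\alpha/(1-\alpha)}$ this produces one open-loop control that amplifies every model error by at most $e^{C/\tau}$. Dither is a classical device in control \cite{ZS}, but our tools come from regularization by noise. Averaged fields and nonlinear Young estimates are due to Catellier and Gubinelli \cite{CG}. The principle that good averaging along a single solution yields uniqueness appears in \cite{CG,GG}. Our martingale decomposition is the one behind L\^e's stochastic sewing lemma \cite{Le}. The closest result is due to Gerencs\'er \cite{Ger}, who proves strong well-posedness for an $\alpha$-H\"older drift with additive fractional noise of non-integer index $H>1$, when $\alpha>1-1/(2H)$. Our condition on $\alpha$ corresponds to $H\downarrow d$. What we add is the sharp relation between the size of the oscillation and the amplification of errors, for systems in which the control enters nonlinearly and through rough coefficients. Our counterexample for $\alpha<1/2$ uses random shears and central limit scaling, in the spirit of the non-uniqueness results of \cite{HR,CHR}; here one field has to work against all controls at once.

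Section~\ref{sec:form} describes the two control problems and section~\ref{sec:main} proves the estimate. Section~\ref{sec:tests} tests the rate and the assumptions on three examples. Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:form}

We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the sup norm. For $0<\kappa<1$, $\norm{\cdot}_{C^\kappa}$ is the sup norm plus the $\kappa$-H\"older seminorm. We set $\Delta_e\Psi(z)=\Psi(z+e)-\Psi(z)$ and, for a given $\alpha\in(0,1)$,
\[ \omega(r)=r^\alpha+r . \]
We fix a smooth $\psi:\R\to[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For an interval $I$, let $\psi_I(t)=\psi((t-\inf I)/|I|)$. Positive constants $c,C$ may change from line to line.

\subsection{Problem A: optimal control with H\"older dynamics}

The state is $x=(y_1,\dots,y_d,w)\in\R^n$, with $y_i\in\R^k$. The control is $u=(a,v)$, with values in
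\[ U=A\times\{v\in\R^k:|v|\le\varrho\}, \]
where $A$ is a closed subset of a Euclidean space and $0<\varrho\le\infty$. The components $w$ and $a$ may be absent. The true system $\dot x=f(x,u)$, $x(s)=x_0$, has the form
\begin{equation}\label{sys}
\dot y_i=y_{i+1}\quad(i<d),\qquad \dot y_d=F(x,u),\qquad \dot w=G(x,u).
\end{equation}
The dynamics will be rough in $y=y_1$ and Lipschitz in $p=(y_2,\dots,y_d,w,v)$, so we also write $f(y,p,a)$. The cost is
\begin{equation}\label{cost}
\int_s^T\ell(x(t),u(t))\,dt+h(x(T)).
\end{equation}
The functions $f,\ell,h$ are continuous, and $f,\ell$ are defined for $|v|\le2\varrho$. Admissible controls are the bounded measurable maps $[s,T]\to U$.

The value function $V(s,x_0)$ is the infimum of \eqref{cost} over all admissible controls and all corresponding solutions. We write $V^{\varrho'}$ for the same quantity with the bound $|v|\le\varrho'$. These values are assumed finite.

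\subsection{Problem B: optimal control with uncertain dynamics}

Let $X\ni f$ be a set of continuous maps $\R^n\times U\to\R^n$, at finite distance from $f$ and compact for the sup distance. Its elements need not have the form \eqref{sys}. For a probability distribution $\pi$ on $X$,
\[ W_1(\pi,\delta_f)=\int_X\norm{g-f}_\infty\,d\pi(g). \]
Let $J_g^-[u]$ and $J_g^+[u]$ be the infimum and the supremum of \eqref{cost} over the solutions of $\dot x=g(x,u)$, $x(s)=x_0$. Under the assumptions below, $g$ grows linearly in $x$, so solutions exist on $[s,T]$. By the Arzel\`a--Ascoli Theorem, $J_g^\pm[u]$ are semicontinuous in $g$, hence Borel. Define
\[ V_\pi^\pm(s,x_0)=\inf_u\int_XJ_g^\pm[u]\,d\pi(g). \]
Every measurable rule for selecting trajectories gives a value between $V_\pi^-$ and $V_\pi^+$. If $\pi$-almost every model has unique solutions, both equal the function $V_\pi$ of \cite{PPF}. We ask two questions:
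\begin{enumerate}[label=(\Alph*)]
\item Does $V_\pi^\pm\to V$ as $\pi\to\delta_f$, although $f$ is not Lipschitz?
\item What is the best rate in terms of $W_1(\pi,\delta_f)$?
\end{enumerate}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{main}
Let $1-\frac1{2d}<\alpha<1$ and $\nu=\frac{d\alpha}{1-\alpha}$. Assume that for some $L\ge1$ the following hold, for all states, all $a\in A$ and $|v|,|\tilde v|\le2\varrho$.
\begin{enumerate}
\item[$(H1)$] The dynamics \eqref{sys} satisfies
\begin{gather*}
|f(y,p,a)-f(\tilde y,\tilde p,a)|\le L\,\omega(|y-\tilde y|)+L|p-\tilde p|,\\
|f(y,p,a)-f(\tilde y,p,a)-f(y,\tilde p,a)+f(\tilde y,\tilde p,a)|\le L\,\omega(|y-\tilde y|)\,|p-\tilde p|.
\end{gather*}
\item[$(H2)$] $\ell$ is $L$-Lipschitz in $(x,v)$ and $h$ is $L$-Lipschitz.
\item[$(H3)$] $|F(x,a,v)-F(x,a,\tilde v)|\ge|v-\tilde v|/L$.
\end{enumerate}
Let $(s,x_0)$ be a point such that
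\begin{enumerate}
\item[$(H4)$] either $\varrho=\infty$, or $|V^{\varrho'}(s,x_0)-V(s,x_0)|\le L|\varrho'-\varrho|$ for $\varrho/2\le\varrho'\le2\varrho$.
\end{enumerate}
Then, for every $\pi$ with $W\coloneqq W_1(\pi,\delta_f)\le1/2$, we have at $(s,x_0)$
\begin{equation}\label{est}
-C\,W^\alpha\ \le\ V_\pi^--V\ \le\ V_\pi^+-V\ \le\ C\,\big(\log(1/W)\big)^{-\nu}.
\end{equation}
The constant $C$ depends only on $n,d,\alpha,L,T,\varrho$, and the right-hand side is $0$ when $W=0$.
\end{theorem}

\begin{proof}
There are seven steps. The first two give the lower bound, and the others construct a robust control.

\smallskip\noindent\emph{STEP 1: following a prescribed path.}
Let $x^*$ be absolutely continuous on $[s,T']$, with $T'\le T+1$ and $x^*(s)=x_0$. Let $u^*=(a,v^*)$ be a bounded Borel map into $U$, and suppose $|\dot w^*-G(x^*,u^*)|\le\lambda$ almost everywhere. Call $y\in W^{d,\infty}([s,T'];\R^k)$ \emph{$\lambda$-close} if $y^{(i-1)}(s)=y_i^*(s)$ for $i\le d$ and, for a Borel version of $y^{(d)}$,
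\[ |y-y_1^*|^\alpha+\sum_{i=2}^d|y^{(i-1)}-y_i^*|+|y^{(d)}-F(x^*,u^*)|\le\lambda . \]
We claim that there is a constant $\lambda_0\in(0,1]$ such that, for $\lambda\le\lambda_0$, each $\lambda$-close path is the first component of a solution $x$ of \eqref{sys} from $x_0$, with a control $(a,v)$ satisfying $|v|\le2\varrho$ and
\begin{equation}\label{track}
|x-x^*|+|v-v^*|\le C\lambda .
\end{equation}
Moreover, for two $\lambda$-close paths $y,\tilde y$,
\begin{equation}\label{comp}
|p(t)-\tilde p(t)|\le C\sup_{[s,t]}\Big(|y-\tilde y|^\alpha+\sum_{i=1}^d|y^{(i)}-\tilde y^{(i)}|\Big).
\end{equation}

To see this, put $\mathbf y=(y,\dots,y^{(d-1)})$. By $(H3)$ and invariance of domain, the image of $\{|v|\le2\varrho\}$ under $F(\mathbf y(t),w,a(t),\cdot)$ contains the ball of radius $\varrho/L$ around its value at $v^*(t)$. By $(H1)$, this value is within $C(\lambda+|w-w^*(t)|)$ of $y^{(d)}(t)$. Hence, if $\lambda$ and $|w-w^*(t)|$ are below a small constant $c_1$, the equation
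\[ F(\mathbf y(t),w,a(t),v)=y^{(d)}(t) \]
has a unique solution $v=v(t,w)$. It is Borel, and by $(H1)$ and $(H3)$ it is Lipschitz in $w$ with
\[ |v(t,w)-v^*(t)|\le C(\lambda+|w-w^*(t)|). \]
Solve $\dot w=G(\mathbf y,w,a,v(t,w))$, $w(s)=w^*(s)$. Gronwall's Lemma gives $|w-w^*|\le C\lambda$, which is below $c_1$ if $\lambda_0$ is small. So the solution exists on $[s,T']$ and \eqref{track} holds.

For two paths, let $S(t)$ be the supremum in \eqref{comp}. By $(H1)$ and $(H3)$, both $|v-\tilde v|$ and $|\dot w-\dot{\tilde w}|$ are at most $C(S+|w-\tilde w|)$. Gronwall's Lemma gives \eqref{comp}.

\smallskip\noindent\emph{STEP 2: the lower bound.}
Let $x^*$ be a trajectory of $g\in X$ with control $u^*$, and let $\eps=\norm{g-f}_\infty$. Define $y$ by $y^{(d)}=F(x^*,u^*)$, with the initial data given by $x_0$. Successive integrations give $|y^{(i-1)}-y_i^*|\le C\eps$.

If $\eps$ is at most a small constant $\eps_0$, Step 1 applies with $\lambda=C\eps^\alpha$. By $(H2)$ and $(H4)$, the cost of $(x^*,u^*)$ is then at least
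\[ V^{\varrho+C\eps^\alpha}-C\eps^\alpha\ge V-C'\eps^\alpha . \]
If $\eps>\eps_0$, take any trajectory of $f$ with control $u^*$. Since $\omega(r)\le1+2r$, it stays within $C(1+\eps)\le C'\eps$ of $x^*$. In both cases
\begin{equation}\label{low}
J_g^-[u^*]\ge V-C\,\omega(\norm{g-f}_\infty).
\end{equation}
Integration and Jensen's inequality give the first inequality in \eqref{est}.

\smallskip\noindent\emph{STEP 3: the dither.}
Steps 3--6 prove the following claim, with constants $C_0$ and $\tau_0\le1$. For every admissible pair $(x^*,u^*)$ of Problem A and every $\tau\in(0,\tau_0]$, there is a solution $\bar x$ of \eqref{sys} from $x_0$, with control $\bar u=(a,\bar v)$, such that
\begin{equation}\label{near}
|\bar x-x^*|+|\bar v-v^*|\le C_0\tau^\nu
\end{equation}
and, for every absolutely continuous $x$ with $x(s)=x_0$ and every $\eps\ge0$,
\begin{equation}\label{robust}
|\dot x-f(x,\bar u)|\le\eps\ \text{ a.e. on }[s,T]\quad\Longrightarrow\quad\norm{x-\bar x}_\infty\le e^{C_0/\tau}\eps .
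\end{equation}

Since $d(1-\alpha)<1/2$, we can fix $H>d$, $\sigma\in(1,2\alpha)$ and $\theta$ with
\[ \beta\coloneqq H(\sigma-\alpha)<\tfrac12,\qquad \tfrac12<\theta<1-\beta . \]
Put $R=\tau^{d/(1-\alpha)}$, so that
\begin{equation}\label{scale}
R^\alpha=R\,\tau^{-d}=\tau^\nu .
\end{equation}
Let $\mathcal D_i$ be the partition of $[0,1)$ into $4^i$ equal half-open intervals, and $\mathcal D=\bigcup_{i\ge0}\mathcal D_i$. For coefficients $\xi_I\in\R^k$ with $|\xi_I|\le2$, set
\[ \eta(t)=\sum_{I\in\mathcal D}|I|^H\psi_I(t)\,\xi_I . \]
As $H>d$, the function $\eta$ is bounded in $C^d$ by a constant. Its derivatives of order $0,\dots,d$ vanish at $0$ and $1$.

Extend $(x^*,u^*)$ to $[s,T+1]$, and cover $[s,T]$ by at most $T/\tau+1$ consecutive blocks $[t_0,t_0+\tau]$ starting from $s$. On each block put
\[ \bar y(t_0+\tau t)=y_1^*(t_0+\tau t)+R\,\eta(t), \]
with separate coefficients for each block. By \eqref{scale}, $\bar y$ is $C\tau^\nu$-close. For small $\tau_0$, Step 1 gives $(\bar x,\bar u)$ satisfying \eqref{near}, whatever the coefficients are.

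On a given block define
\[ \Phi(t,z)=R^{-\alpha}\big[f(\bar y+Rz,\bar p,a)-f(\bar y,\bar p,a)\big],\qquad t\in[0,1],\ z\in\R^k, \]
where $\bar y,\bar p,a$ are evaluated at $t_0+\tau t$. Then $\Phi(t,0)=0$ and $|\Delta_e\Phi(t,\cdot)|\le L\omega(|e|)$. We will choose the coefficients so that, for a constant $K$ and all intervals $J\subset[0,1]$,
\begin{equation}\label{avg}
\Big|\int_J\big(\Phi(t,z)-\Phi(t,z')\big)dt\Big|\le K|J|^\theta|z-z'|\qquad(|z|,|z'|\le1).
\end{equation}
By \eqref{comp}, $\Phi$ does not depend on later blocks. We may therefore treat the blocks in order, with the coefficients of earlier blocks fixed.

\smallskip\noindent\emph{STEP 4: conditional averages are smooth.}
Let the $\xi_I$ of the current block be independent, with a smooth density $\chi$ supported in the unit ball. Let $\mathcal F_t$ be generated by the $\xi_I$ with $\inf I<t$. By \eqref{comp}, $\Phi(t,z)$ is $\mathcal F_t$-measurable. For $I\in\mathcal D$ define
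\[ Q_I(z)=\int_I\E\big[\Phi(t,z)\,\big|\,\mathcal F_{\inf I}\big]\,dt, \]
where conditioning means integrating out the other coefficients. We show that
\begin{equation}\label{QI}
\norm{\nabla Q_I}_{C^{\sigma-1}}\le C|I|^{1-\beta}.
\end{equation}

For almost every $t\in I$ there is a largest $I'\in\mathcal D$, $I'\subset I$, whose middle half contains $t$. Considering base $4$ digits shows that $|I'|=4^{-j}|I|$ on a set of times of measure $2^{-j-1}|I|$. The coefficient $\xi_{I'}$ is among those integrated out.

Fix $t$ and freeze all the other coefficients. Put $r=|I'|^H$ and $\zeta=r\xi_{I'}$, which has density $\chi_r=r^{-k}\chi(\cdot/r)$. At the time considered, $\bar y=y^\circ+R\zeta$ with $y^\circ$ fixed, and $\bar p=p(\zeta)$ is defined for $|\zeta|\le2r$. Replacing $\zeta$ by $\zeta'$ changes $\eta$ by $\psi_{I'}(\zeta'-\zeta)$. Since $R(\tau|I'|)^{-d}\le1/r$, estimate \eqref{comp} gives
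\begin{equation}\label{pz}
|p(\zeta)-p(\zeta')|\le C\big(|\zeta-\zeta'|^\alpha+|\zeta-\zeta'|/r\big).
\end{equation}
The average of $\Phi(t,z)$ over $\zeta$ is $\Psi(z)-\Psi(0)$, where
\[ \Psi(z)=\int\Theta(z+\zeta,\zeta)\chi_r(\zeta)\,d\zeta,\qquad \Theta(z,\zeta)=R^{-\alpha}f(y^\circ+Rz,p(\zeta),a). \]
Let $|e|\le r$ and $D(z,\zeta)=\Theta(z+e,\zeta)-\Theta(z,\zeta)$. The two inequalities in $(H1)$ give
\[ |D|\le C|e|^\alpha,\qquad |D(z,\zeta)-D(z,\zeta')|\le C|e|^\alpha|p(\zeta)-p(\zeta')| . \]
In particular $|\Delta_e\Psi|\le Cr^\alpha$. A change of variables gives
\begin{align*}
\Delta_e^2\Psi(z)={}&\int\big[D(z+\zeta,\zeta-e)-D(z+\zeta,\zeta)\big]\chi_r(\zeta)\,d\zeta\\
&+\int D(z+\zeta,\zeta-e)\big[\chi_r(\zeta-e)-\chi_r(\zeta)\big]d\zeta .
\end{align*}
By \eqref{pz}, and because $\sigma<2\alpha<1+\alpha$,
\[ |\Delta_e^2\Psi|\le C\big(|e|^{2\alpha}+|e|^{1+\alpha}/r\big)\le Cr^{\alpha-\sigma}|e|^\sigma . \]

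We use the description of H\"older spaces by second differences. If $1<\sigma<2$ and a continuous $\phi$ satisfies $|\Delta_e\phi|\le1$ and $|\Delta^2_e\phi|\le|e|^\sigma$ for $|e|\le1$, then $\norm{\nabla\phi}_{C^{\sigma-1}}\le C$. (Apply \cite[Ch.~V, \S4]{Stein} to the bounded function $\phi-\phi*\chi$; the first two derivatives of $\phi*\chi$ are bounded.) Applied to a multiple of $r^{-\alpha}\Psi(r\,\cdot)$, this gives
\[ \norm{\nabla\Psi}_{C^{\sigma-1}}\le Cr^{\alpha-\sigma}=C|I'|^{-\beta}. \]
Now integrate over the remaining coefficients and over $t\in I$. The series $\sum_j2^{-j}4^{j\beta}$ converges, and \eqref{QI} follows.

\smallskip\noindent\emph{STEP 5: choice of the coefficients.}
Let $M_I=\sum_{I'}Q_{I'}-Q_I$, where $I'$ runs over the four children of $I$. Then $M_I$ is $\mathcal F_{\sup I}$-measurable and $\E[M_I|\mathcal F_{\inf I}]=0$. For $J\in\mathcal D_j$ and $i\ge j$, put
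\[ S_{J,i}=\sum_{I\in\mathcal D_i,\ I\subset J}M_I,\qquad b_{J,i}=|J|^{1/2}4^{-i(1/2-\beta)} . \]
The gradient of $S_{J,i}$ is a sum of $4^i|J|$ martingale differences, each bounded as in \eqref{QI}. For $q\ge2$, Burkholder's inequality gives
\[ \norm{\nabla S_{J,i}(z)}_{L^q}\le C_qb_{J,i},\qquad \norm{\nabla S_{J,i}(z)-\nabla S_{J,i}(z')}_{L^q}\le C_qb_{J,i}|z-z'|^{\sigma-1}. \]
Fix $q$ with $q(\sigma-1)>k$ and $q(1-\beta-\theta)>1$. By Kolmogorov's continuity theorem, $\sup_{|z|\le1}|\nabla S_{J,i}(z)|$ has $L^q$ norm at most $Cb_{J,i}$.

Martingale convergence, for each $t$, and dominated convergence show that
\[ \int_J\Phi(t,z)\,dt=Q_J(z)+\sum_{i\ge j}S_{J,i}(z) \]
in $L^1$, for each $z$. The left side is continuous in $z$. Its Lipschitz constant $K_J$ on the unit ball therefore satisfies $\norm{K_J}_{L^q}\le C|J|^{1-\beta}$. Hence
\[ \E\sum_{J\in\mathcal D}\big(|J|^{-\theta}K_J\big)^q\le C\sum_{j\ge0}4^{j-jq(1-\beta-\theta)}\le C . \]
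So some choice of coefficients gives $K_J\le C|J|^\theta$ for all $J\in\mathcal D$. Up to a null set, any interval is a disjoint union of elements of $\mathcal D$, with at most six of each length. This proves \eqref{avg}.

\smallskip\noindent\emph{STEP 6: stability.}
Let $x$ be as in \eqref{robust}. On a block, use the time $t\in[0,1]$ and the variables
\[ Z_i=\tau^{i-1}(y_i-\bar y_i)/R,\qquad Z_w=\tau^{d-1}(w-\bar w)/R . \]
(On the last block we stop at the time corresponding to $T$.) With $\mu=\eps/R$, it follows from \eqref{sys}, $(H1)$ and \eqref{scale} that
\begin{equation}\label{Zeq}
|\dot Z-\Phi(t,Z_1)|\le C(|Z|+\mu).
\end{equation}
In particular $Z$ is Lipschitz. We show that, on each block,
\begin{equation}\label{block}
\sup|Z|\le C(|Z(0)|+\mu).
\end{equation}

Suppose that $|Z|\le1$ on $[t_1,t_2]$, and let $[Z]$ be the $\theta$-H\"older seminorm there. Split an interval $J\subset[t_1,t_2]$ into $2^j$ equal parts. Let $\Sigma_j$ be the integral of $\Phi(t,Z_1)$ over $J$, with $Z_1$ frozen at the left end of each part. Then $\Sigma_j\to\int_J\Phi(t,Z_1(t))\,dt$, and \eqref{avg} gives
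\[ |\Sigma_0|\le K|J|^\theta\sup_J|Z|,\qquad|\Sigma_{j+1}-\Sigma_j|\le K[Z]\,2^j(2^{-j-1}|J|)^{2\theta}. \]
These bounds are summable because $2\theta>1$. With \eqref{Zeq} we obtain
\[ [Z]\le C(|Z(t_1)|+\mu)+C(t_2-t_1)^\theta[Z]. \]
If $t_2-t_1$ is below a small constant, then $\sup_{[t_1,t_2]}|Z|\le2|Z(t_1)|+\mu$. Iterating, we find $C_1\ge1$ such that $|Z|\le C_1(|Z(0)|+\mu)$ until $Z$ leaves the unit ball.

If $C_1(|Z(0)|+\mu)<1$, then $Z$ never leaves the ball and \eqref{block} holds. Otherwise, $|\Phi(t,z)|\le C(1+|z|)$ and Gronwall's Lemma give
\[ \sup|Z|\le C(1+|Z(0)|+\mu)\le C(1+C_1)(|Z(0)|+\mu), \]
which is again \eqref{block}.

Apply \eqref{block} on the successive blocks, starting from $Z=0$. By \eqref{scale}, $|x-\bar x|\le|Z|\le C^{T/\tau+1}\eps/R$. Since $1/R\le e^{C/\tau}$, this proves \eqref{robust}.

\smallskip\noindent\emph{STEP 7: the upper bound.}
Decrease $\tau_0$ so that $C_0\tau_0^\nu\le\varrho/2$. Take a pair $(x^*,u^*)$ that is $\tau^\nu$-optimal for the control bound $\varrho-C_0\tau^\nu$. By \eqref{near}, the control $\bar u$ is admissible. By $(H2)$, $(H4)$, \eqref{near} and \eqref{robust},
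\begin{equation}\label{up}
J_g^+[\bar u]\le V+C\tau^\nu+Ce^{C_0/\tau}\norm{g-f}_\infty\qquad\text{for all }g\in X .
\end{equation}
Integrate with respect to $\pi$. For small $W>0$ take $\tau=2C_0/\log(1/W)$, so that the last term becomes $C\sqrt W$. For the remaining $W\in(0,1/2]$ take $\tau=\tau_0$, and for $W=0$ let $\tau\to0$. This completes the proof.
\end{proof}

\begin{remark}\label{rem}
Assumption $(H4)$ is a calmness condition, in the spirit of \cite{Clarke}, and involves Problem A only. At a given point $(s,x_0)$ the map $\varrho\mapsto V^\varrho$ is monotone, hence differentiable almost everywhere. So $(H4)$ holds there, with some constant, for almost every control bound.
\end{remark}

The constant in \eqref{est} does not depend on the initial point, which answers question (A).

\begin{corollary}[Convergence of the value functions]
Let $1-1/(2d)<\alpha<1$, assume $(H1)$--$(H3)$, and let $W_1(\pi^N,\delta_f)\to0$. Then $V_{\pi^N}^\pm\to V$ uniformly on every set where $(H4)$ holds with a common constant. If $\varrho=\infty$, the convergence is uniform on $[0,T]\times\R^n$.
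\end{corollary}

\subsection{A case of study: first order and mechanical systems}

Let $b:\R^k\to\R^k$ and $M:\R^k\to\R^{k\times k}$ be $\alpha$-H\"older, with $M$ and $M^{-1}$ bounded, and let $\phi:\R^k\to\R^k$ be Lipschitz. If $\varrho=\infty$, suppose also that $M$ is constant. The systems
\[ \text{(i)}\quad\dot y=b(y)+M(y)v,\qquad\qquad\text{(ii)}\quad\ddot y=b(y)+\phi(\dot y)+M(y)v \]
satisfy $(H1)$ and $(H3)$, with $d=1$ and $d=2$. Theorem~\ref{main} reads as follows.

\begin{corollary}
Assume $(H2)$ and $W=W_1(\pi,\delta_f)\le1/2$. At every point where $(H4)$ holds:
\begin{enumerate}
\item for system (i) with $1/2<\alpha<1$, $\ |V_\pi^\pm-V|\le C|\log W|^{-\alpha/(1-\alpha)}$;
\item for system (ii) with $3/4<\alpha<1$, $\ |V_\pi^\pm-V|\le C|\log W|^{-2\alpha/(1-\alpha)}$.
\end{enumerate}
\end{corollary}

\section{Analytical Tests}\label{sec:tests}

In the three tests below, $\ell=0$ and $(s,x_0)=(0,0)$. All approximating models are Lipschitz, so $V_\pi^-=V_\pi^+=V_\pi$ and no selection of trajectories is involved. Auxiliary letters from section~\ref{sec:main} are reused with new meanings.

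\subsection{Test 1: the rate is sharp}

Let $k=1$, $T=1$, $h(x)=|x|$ and $b(y)=\operatorname{sgn}(y)|y|^\alpha$. Consider
\begin{equation}\label{ex1}
y^{(d)}=b(y)+v,\qquad\dot w=|y|^\alpha .
\end{equation}
Here $V^{\varrho'}(0,0)=0$ for all $\varrho'$, so $(H1)$--$(H4)$ hold. The next result answers question (B).

\begin{proposition}
Let $d\ge1$, $0<\alpha<1$, $\nu=d\alpha/(1-\alpha)$ and $0<\varrho\le\infty$. For system \eqref{ex1} and each $\eps\in(0,1/6]$ there is a distribution $\pi$ with two atoms such that
\[ \eps\le W_1(\pi,\delta_f)\le3\eps,\qquad V_\pi(0,0)-V(0,0)\ge c\,\big(\log(1/\eps)\big)^{-\nu}, \]
where $c>0$ depends only on $d$ and $\alpha$.
\end{proposition}

\begin{proof}
Put $\mu(y)=\max(|y|^\alpha,\eps)$ and $b_\eps(y)=y\,\mu(y)^{-d/\nu}$. Both functions are Lipschitz, $|b_\eps-b|\le\eps$, and $b_\eps'\ge\alpha\mu^{-d/\nu}$. Let $\pi$ be uniform on the two models
\[ y^{(d)}=b_\eps(y)+v\pm\eps,\qquad\dot w=\mu(y). \]
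Each is at distance between $\eps$ and $3\eps$ from $f$.

Fix a control, with trajectories $x^\pm$ and average cost $J>0$. The function $m=\max(\mu(y^+),\mu(y^-))$ satisfies $\int_0^1m\le2J$. Hence the set $E=\{t\in[1/2,1]:m(t)\le8J\}$ has measure at least $1/4$.

The difference $z=y^+-y^-$ has zero initial data and solves $z^{(d)}=\kappa(t)z+2\eps$, with $\kappa$ bounded and $\kappa\ge\alpha m^{-d/\nu}$. So $z,\dots,z^{(d)}$ are nonnegative and $z(t)\ge2\eps t^d/d!$. Define
\[ \lambda=\alpha^{1/d}(8J)^{-1/\nu},\qquad S=\sum_{i=0}^{d-1}\lambda^{-i}z^{(i)} . \]
Then $\dot S\ge0$ everywhere. On $E$ we have $\kappa\ge\lambda^d$, and so $\dot S\ge\lambda S$. Thus $S(1)\ge c\,\eps\,e^{\lambda/4}$. If $\lambda\ge1$, then $J\le1/8$ and $S(1)\le2dJ\le d$. In every case $\lambda\le C\log(1/\eps)$, which is the required bound on $J$.
\end{proof}

\subsection{Test 2: actuation and a Dirac limit are needed}

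Let $d=k=T=1$ and $0<\alpha<1$, and keep $b$ and $b_\eps$. The maximal solution of $\dot y=b(y)$, $y(0)=0$, reaches $y^*=(1-\alpha)^{1/(1-\alpha)}$ at time $1$. Since $b+\eps\le b_\eps+2\eps\le b+3\eps$, comparison and symmetry show that the solutions of $\dot y=b_\eps(y)\pm2\eps$, $y(0)=0$, satisfy $y(1)\to\pm y^*$ as $\eps\to0$.

First take the unactuated dynamics $f=b$, with $h(y)=|y-y^*|$. All assumptions but $(H3)$ hold. We have $V(0,0)=0$, whereas $V_\pi(0,0)=y^*$ for $\pi=\delta_{b_\eps}$. So convergence fails.

Next take $\varrho=\infty$, $h(y,w)=|y-y^*w|$, and the two dynamics $f_\pm=(b(y)+v,\pm1)$. Each satisfies $(H1)$--$(H4)$. Let $\pi_\eps$ be uniform on the two models $(b_\eps(y)+v\pm2\eps,\pm1)$, and let $\pi_\eps'$ be uniform on the two models $(b_\eps(y)+v,\pm1)$. Both converge in $W_1$ to $\pi^\infty=\frac12(\delta_{f_+}+\delta_{f_-})$. The control $v=0$ shows that $V_{\pi_\eps}(0,0)\to0$. Under $\pi'_\eps$ the two models have the same $y(1)$, so $V_{\pi_\eps'}(0,0)\ge y^*$. Thus \eqref{old} has no analogue at this $\pi^\infty$, with any modulus of continuity and any definition of $V_{\pi^\infty}$.

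\subsection{Test 3: failure below the exponent $1/2$}

For $d=1$, the threshold $1/2$ cannot be lowered in a statement valid in all dimensions.

\begin{proposition}
Let $0<\alpha<1/2$. There are a dimension $n$, a bounded $\alpha$-H\"older field $b$ on $\R^n$ and a Lipschitz cost $h$ with the following property. The problem with $f(x,v)=b(x)+v$, $\varrho=1/2$ and $T=2$ satisfies $(H1)$--$(H4)$ at $(0,0)$, but
\[ W_1(\pi^N,\delta_f)\to0,\qquad\liminf_{N\to\infty}V_{\pi^N}(0,0)>V(0,0) \]
for some distributions $\pi^N$ supported on Lipschitz dynamics.
\end{proposition}

\begin{proof}
We build a sequence of shears. Each turns a small, almost Gaussian uncertainty into a larger one, whatever the control.

\smallskip\noindent\emph{STEP 1: scales.}
Choose in turn $\gamma\in(\alpha+\frac12,1)$, $q\in(1,1/\gamma)$, $P>q/(q-1)$, and integers $K\ge2$ and $l$ with $\alpha q^K>P$ and $l(1-q\gamma)>P+1$. Set
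\[ r_j=e^{-q^j},\qquad s_j=r_j^\gamma,\qquad\eps_j=r_j^P,\qquad I_j=[2^{-j},2^{1-j}]. \]
As $j\to\infty$ we have $2^j=r_j^{-o(1)}$ and
\begin{equation}\label{par}
\eps_{j-1}=o(s_j),\qquad \frac{\eps_j}{r_j}+\sum_{i\ge j+K}r_i^\alpha=o(\eps_{j-1}),\qquad\vartheta_j\coloneqq\Big(\frac{r_j}{s_{j+1}}\Big)^l\le r_j^{P+1}.
\end{equation}
Let $\mathsf G$ be a standard Gaussian vector in $\R^l$. Put $\Sigma_j=[s_j/C_*,C_*s_j]$, with a constant $C_*\ge3$ fixed below. A random vector $Y$ has \emph{type} $(j,\eta)$ if, for some $\sigma\in\Sigma_j$ and some coupling,
\[ \PP(|Y-\sigma\mathsf G|>\eps_{j-1})\le\eta . \]
Let $\mathcal C$ be the set of Lipschitz curves $\Gamma=(\Gamma_0,\Gamma_1):[0,2]\to\R\times\R^l$ with $\Gamma(0)=0$, $|\dot\Gamma_0-1|\le1/2$ and $|\dot\Gamma_1|\le1/2$.

Steps 2 and 3 construct, for each large $j$, a smooth $B_j:\R\times\R^l\to\R^l$ that vanishes outside $I_j\times\R^l$ and satisfies
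\begin{equation}\label{Bj}
|B_j|\le r_j^\alpha,\qquad|\nabla B_j|\le r_j^{\alpha-1}.
\end{equation}
Writing $\Xi_{j,\Gamma}(y)=\int_0^2B_j(\Gamma_0(t),\Gamma_1(t)+y)\,dt$, it will also have this property:
\begin{enumerate}
\item[$(*)$] If $\Gamma\in\mathcal C$, $Y$ has type $(j+1,\eta)$, and $Y'$ is any random vector with $|Y'|\le\eps_{j-1}/2$, then $Y'+\Xi_{j,\Gamma}(Y)$ has type $(j,\eta+2^{1-j})$.
\end{enumerate}

\smallskip\noindent\emph{STEP 2: a random shear along one curve.}
Write $r=r_j$. Let $\mathsf W$ be an $\R^l$-valued white noise on $\R\times\mathbb T$, where $\mathbb T=\R^l/\mathbb Z^l$. Let $\phi\ge0$ be smooth, supported in the unit ball of $\R^{1+l}$, and equal to $1$ near $0$. Define a field, periodic in $y$, by
\[ B_j(z,y)=2^{j/2}r^{\gamma-1/2}\,\psi_{I_j}(z)\cdot r^{-(1+l)/2}\!\int\phi\Big(\frac{z-z'}r,\frac{y-y'}r\Big)\mathsf W(dz'dy'). \]
The factor after the dot is a stationary Gaussian field whose derivatives of order $i$ have standard deviation $O(r^{-i})$. Gaussian moment bounds and Sobolev embedding on cubes of side $r$ bound this factor, and $r$ times its gradient, by any fixed negative power of $r$ on $[0,1]\times\mathbb T$, with probability tending to one. Since $\gamma-1/2>\alpha$, \eqref{Bj} holds with probability tending to one.

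Fix $\Gamma\in\mathcal C$ and $\sigma\in\Sigma_{j+1}$, and write $\Xi=\Xi_{j,\Gamma}$. Then $\Xi(y)=\int\kappa(z',y'-y)\,\mathsf W(dz'dy')$, where
\[ \kappa(z',y')=2^{j/2}r^{\gamma-1-l/2}\int_0^2\psi_{I_j}(\Gamma_0(t))\,\phi\Big(\frac{\Gamma(t)-(z',y')}r\Big)dt . \]
The function $\kappa(z',\cdot)$ is supported within distance $2r$ of $m(z')=\Gamma_1(\Gamma_0^{-1}(z'))$. We have $0\le\kappa\le C2^{j/2}r^{\gamma-l/2}$, and the support of $\kappa$ has measure at most $C2^{-j}r^l$. A matching lower bound on $\kappa$ holds on a set of measure $c2^{-j}r^l$. So $\sigma_\Gamma\coloneqq\norm\kappa_{L^2}$ lies in $\Sigma_j$ for a suitable $C_*$, independent of $j$ and $\Gamma$.

Each $\Xi(y)$ has the law of $\sigma_\Gamma\mathsf G$, and values at distance more than $4r$ in $\mathbb T$ are independent. For $0<|e|\le4r$, translating $\kappa$ by $\lceil5r/|e|\rceil e$ gives a function with disjoint support. By the triangle inequality, the independent components of $\Xi(y+e)-\Xi(y)$ therefore have standard deviation at least $cs_j|e|/r$.

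Let $\lambda$ be the law of $\sigma\mathsf G$ on $\mathbb T$; its density is at most $Cs_{j+1}^{-l}$. Partition $\R^l$ into cubes $E$ of diameter $\eps_{j-1}/4$, and put
\[ \mu(E)=\lambda(\Xi^{-1}(E)),\qquad \mathsf D=\sum_E\big(\E\mu(E)-\mu(E)\big)^+ . \]
Here $\E\mu(E)=\PP(\sigma_\Gamma\mathsf G\in E)$, and $\mathsf D$ is the total variation distance between two laws on the set of cubes. The preceding facts give
\begin{align*}
\sum_E\operatorname{Var}\mu(E)&\le\iint_{|y-y'|\le4r}\PP\big(|\Xi(y)-\Xi(y')|\le\eps_{j-1}\big)\,d\lambda(y)\,d\lambda(y')\\
&\le Cs_{j+1}^{-l}\int_{|e|\le4r}\min\Big\{1,\Big(\frac{r\eps_{j-1}}{s_j|e|}\Big)^l\Big\}de
\ \le\ C\vartheta_j\Big(\frac{\eps_{j-1}}{s_j}\Big)^l\log\frac1r .
\end{align*}
At most $C(js_j/\eps_{j-1})^l$ cubes meet the ball of radius $j\sigma_\Gamma$. By the Cauchy--Schwarz inequality, for large $j$,
\[ \E\mathsf D\le C\big(j^l\vartheta_j\log(1/r)\big)^{1/2}+\PP(|\mathsf G|>j)\le2^{-j-1}. \]

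\smallskip\noindent\emph{STEP 3: all curves at once.}
Partition $\mathbb T$ into equal cubes $O$ of side between $r$ and $2r$. The disjoint tubes $\{(z',y'):y'-m(z')\in O\}$ contribute independent summands to $\Xi$. The summand of $O$ vanishes outside the $2r$-neighborhood of $O$. Changing it changes $\mathsf D$ by at most the $\lambda$-measure $c_O$ of that neighborhood. We have $c_O\le C\vartheta_j$ and $\sum_Oc_O\le C$. McDiarmid's inequality \cite{McD} states that
\[ \PP(\mathsf D-\E\mathsf D>t)\le\exp\Big(-2t^2\big/\sum_Oc_O^2\Big), \]
so $\PP(\mathsf D>2^{-j})\le\exp(-c\,4^{-j}r^{-P-1})$.

The set $\mathcal C$ has an $\eps_j$-net, for the sup norm, with at most $\exp(Cr^{-P})$ elements. The interval $\Sigma_{j+1}$ has an $\eps_j/j$-net with at most $jr^{-P}$ elements. By a union bound, for large $j$ there is a realization of $B_j$ that satisfies \eqref{Bj} and has $\mathsf D\le2^{-j}$ at every pair of net points. Fix this realization.

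To verify $(*)$, let $Y$ be coupled with $\sigma\mathsf G$ as in the definition of its type. Let $(\Gamma',\sigma')$ be net points closest to $(\Gamma,\sigma)$. By \eqref{Bj} and \eqref{par},
\[ |\Xi_{j,\Gamma}(Y)-\Xi_{j,\Gamma'}(\sigma'\mathsf G)|\le6\eps_j/r_j\le\eps_{j-1}/4 \]
outside an event of probability at most $\eta+\PP(|\mathsf G|>j)\le\eta+2^{-j}$. Next, $\Xi_{j,\Gamma'}(\sigma'\mathsf G)$ can be coupled with a copy of $\sigma_{\Gamma'}\mathsf G$ so that both lie in the same cube $E$, except with probability $2^{-j}$. Gluing the couplings proves $(*)$.

\smallskip\noindent\emph{STEP 4: the control problem.}
Let $n=1+Kl$ and $x=(z,y^0,\dots,y^{K-1})$, with superscripts taken modulo $K$. For a large $j_0$, define $f$ by
\[ \dot z=1+v^z,\qquad\dot y^i=v^i+\sum_{j\ge j_0,\ j\equiv i}B_j(z,y^{i+1}). \]
The $B_j$ have disjoint supports, and by \eqref{Bj} their $\alpha$-H\"older seminorms are at most $2$. So the drift $b$ is bounded and $\alpha$-H\"older. Let $x^*$ be a solution from $0$ with $v=0$, and put $h(x)=|x-x^*(2)|$. Then $V^{\varrho'}(0,0)=0$ for all $\varrho'$, and $(H1)$--$(H4)$ hold.

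For $N>j_0$ and $\zeta\in\R^l$ with $|\zeta|\le N$, define $g_{N,\zeta}$ by deleting the $B_j$ with $j>N$ and replacing $B_N$ by $2^Ns_N\psi_{I_N}(z)\zeta$. This last field is bounded by $r_N^\alpha$. The models $g_{N,\zeta}$ are Lipschitz and within $2r_N^\alpha$ of $f$; together with $f$ they form a compact set $X$. Let $\pi^N$ be the law of $g_{N,\zeta}$ for $\zeta=\mathsf G\,\mathbf 1_{\{|\mathsf G|\le N\}}$. Then $W_1(\pi^N,\delta_f)\to0$.

Fix an admissible control. The coordinate $z$ is deterministic and increasing, and it crosses $I_N,I_{N-1},\dots,I_{j_0}$ in this order. Let $Y_j$ be the value of $y^j(t)-\int_0^tv^j$ when $z$ leaves $I_j$; thus $Y_j=0$ for $j>N$. We have $Y_N=\sigma\zeta$ with a deterministic $\sigma\in[s_N/3,2s_N]$, so $Y_N$ has type $(N,2^{1-N})$.

While $z\in I_j$, the block $y^{j+1}$ has no drift. Hence, for $j_0\le j<N$,
\[ Y_j=Y_{j+K}+\Xi_{j,\Gamma}(Y_{j+1}),\qquad\Gamma(t)=\Big(z(t),\int_0^tv^{j+1}\Big),\quad\Gamma\in\mathcal C . \]
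By \eqref{par}, $|Y_{j+K}|\le2\sum_{i\ge j+K}r_i^\alpha\le\eps_{j-1}/2$. Repeated use of $(*)$ shows that $Y_{j_0}$ has type $(j_0,2^{2-j_0})$. So $Y_{j_0}$ lies in any given ball of radius $\eps_{j_0-1}$ with probability at most
\[ 2^{2-j_0}+C(\eps_{j_0-1}/s_{j_0})^l\le1/2, \]
provided $j_0$ is large. Finally, $y^{j_0}(2)$ differs from $Y_{j_0}$ by a deterministic vector. The average cost is therefore at least $\eps_{j_0-1}/2$, for every control and every $N>j_0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Convergence of the averaged value function does not require Lipschitz dynamics, or even uniqueness of trajectories. Under $(H1)$--$(H4)$, and for $1-1/(2d)<\alpha<1$, the optimizer can make an open-loop control robust at a small cost. The resulting worst-case error has exact order $|\log W_1(\pi,\delta_f)|^{-d\alpha/(1-\alpha)}$. In the worst case, then, a rough system needs a model whose error is exponentially small in a power of the inverse target accuracy.

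We have not treated the endpoint $\alpha=1-1/(2d)$. The threshold on $\alpha$ is shown to be optimal only for $d=1$, with a dimension that grows as $\alpha\uparrow1/2$. For $d\ge2$ we do not know whether it can be lowered. It would also be useful to replace $(H3)$ by a Lie bracket condition.

\begin{thebibliography}{99}
\bibitem{PILCO} M.~P. Deisenroth, D.~Fox, and C.~E. Rasmussen, ``Gaussian processes for data-efficient learning in robotics and control,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~37, pp.~408--423, 2015.
\bibitem{PETS} K.~Chua, R.~Calandra, R.~McAllister, and S.~Levine, ``Deep reinforcement learning in a handful of trials using probabilistic dynamics models,'' in \emph{Advances in Neural Information Processing Systems}, 2018.
\bibitem{MP} R.~Murray and M.~Palladino, ``A model for system uncertainty in reinforcement learning,'' \emph{Systems Control Lett.}, vol.~122, pp.~24--31, 2018.
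\bibitem{PPF} A.~Pesare, M.~Palladino, and M.~Falcone, ``Convergence of the value function in optimal control problems with unknown dynamics,'' arXiv:2105.13708, 2021.
\bibitem{LQR} A.~Pesare, M.~Palladino, and M.~Falcone, ``Convergence results for an averaged LQR problem with applications to reinforcement learning,'' arXiv:2011.03447, 2020.
\bibitem{Sca} A.~Scagliotti, ``Optimal control of ensembles of dynamical systems,'' arXiv:2203.16485, 2022.
\bibitem{MM} O.~Melnikov and J.~Milz, ``Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems,'' arXiv:2407.18182, 2024.
\bibitem{AMS} M.~S. Aronna, J.~M. Machado, and O.~Sierra Fonseca, ``Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics,'' arXiv:2611.21831, 2026.
\bibitem{ZS} G.~Zames and N.~A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~21, pp.~660--667, 1976.
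\bibitem{CG} R.~Catellier and M.~Gubinelli, ``Averaging along irregular curves and regularisation of ODEs,'' \emph{Stochastic Process. Appl.}, vol.~126, pp.~2323--2366, 2016.
\bibitem{GG} L.~Galeati and M.~Gubinelli, ``Noiseless regularisation by noise,'' arXiv:2003.14264, 2020.
\bibitem{Le} K.~L\^e, ``A stochastic sewing lemma and applications,'' \emph{Electron. J. Probab.}, vol.~25, 2020.
\bibitem{Ger} M.~Gerencs\'er, ``Regularisation by regular noise,'' arXiv:2009.08418, 2020.
\bibitem{HR} E.~Hess-Childs and K.~Rowan, ``Sharp pathwise nonuniqueness for additive SDEs,'' arXiv:2604.23883, 2026.
\bibitem{CHR} M.~Colombo, E.~Hess-Childs, and K.~Rowan, ``Effective Lagrangian regularity and the uniqueness threshold for random H\"older velocity fields,'' arXiv:2608.05931, 2026.
\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
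\bibitem{Clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989, pp.~148--188.
\end{thebibliography}

\end{document}
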